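# Collision Avoidance in the Null Space of a Fixed-Time Formation Task: The Speed Factor $n^{3/5}$ for Well-Separated Robots in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed-time behavioral approach to formation control, the formation task prescribes only the distance from each robot to its slot. This paper asks whether the remaining freedom suffices for collision avoidance, so that no formation error ever departs from its nominal decay. For $n$ velocity-controlled robots in three dimensions the answer is yes, provided that the slots, the moving obstacles and the initial positions are separated by fixed multiples of the safety distance, independent of $n$. A centralized causal controller achieves this with speeds at most $Cn^{3/5}$ times the largest nominal speed. A time-varying formation shows that the exponent $3/5$ cannot be lowered. In the plane, no fixed separation suffices, whatever the speed.

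## I. Introduction

Null-space-based behavioral control splits a mission into tasks and executes each within the freedom left by the more important ones [2]. Zhou, Cheng, Xia and Liu [1] combine this method with fixed-time stability [3]. Their formation task is a single scalar per robot, half the squared distance to its slot in the formation, and it settles within a time independent of the initial state. They project the resulting velocity onto the null space of a collision avoidance task. This projection changes the error dynamics and can stop a robot permanently (Remark 1).

A scalar task, however, has a large null space of its own: the robot may be anywhere on a shrinking sphere about its slot. Can the whole team avoid collisions by moving only on these spheres? If so, the nominal error dynamics survive exactly. The difficulty is that many spheres may crowd into a small region, or nearly coincide over a large area.

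Avoiding obstacles in the null space of a primary task is classical for manipulators [4]. Compatibility of tasks is usually expressed by rank conditions on their Jacobians [5], [6], which fail here whenever a robot, an obstacle and a slot are collinear. The recent certificates of [7] prove safety of an unmodified finite-time law when the formation's clearance exceeds the disagreement between the tracking errors. In motion planning, separated labeled robots can be routed efficiently [8], and in the obstacle-free plane with only a constant loss in time [9]. Those planners do not prescribe the distances to the targets along the way.

We show that the tasks are compatible in $\mathbb R^3$ for arbitrarily large teams and initial errors, under separation conditions independent of both (Theorem 1). The worst-case price in speed is of order exactly $n^{3/5}$ (Theorems 1 and 2). The planar analogue is false (Theorem 3). To our knowledge, this question has not been studied before.

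The proof uses Stein's spherical maximal theorem [10] to find room on the spheres, and the packet routing theorem of Leighton, Maggs and Rao [11] to move robots in parallel. Hall-type conditions for choosing well-separated points appear in [12], [13]. The exponent $3/5$ comes from a new bound on the congestion of paths confined to prescribed spheres.

Section II states the tools and the problem, Section III constructs the controller, and Section IV gives the worst-case examples. Section V concludes. The congestion bound is proved in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, or the cardinality of a finite set. $B(x,a)$ is an open ball and $S(x,a)$ is a sphere. A family of points is *$a$-separated* if its pairwise distances are at least $a$. We write $X\lesssim Y$ or $X=O(Y)$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

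## II. Preliminaries and Problem Setting

### A. Two Known Results

**Lemma 1** [10]. *For smooth, compactly supported $f\ge0$ on $\mathbb R^3$, let $\mathcal Mf(x)$ be the supremum over $s>0$ of the mean of $f$ on $S(x,s)$. Then $\|\mathcal Mf\|_{L^2}\lesssim\|f\|_{L^2}$.*

**Lemma 2** [11]. *Let packets be assigned edge-simple paths in a directed graph. Suppose each path has at most $D$ edges and each edge lies on at most $c$ paths. The packets can be delivered in $O(c+D)$ steps so that each edge carries at most one packet per step. Moreover, apart from packets at their sources or destinations, at most $b$ packets wait at any edge, where $b$ is an absolute constant.*

### B. Problem Setting

The robots obey $\dot p_i=v_i\in\mathbb R^3$, $i=1,\dots,n$. Lengths are measured in units of the safety distance, so $d=1$ in the notation of [1]. The *slot* of robot $i$ is $q_i(t)=p_0(t)+p_{i0}(t)$, the leader's position plus a desired offset. There are finitely many point obstacles $o_j(t)$. All trajectories are locally absolutely continuous.

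With $\rho_{if}=\frac12|p_i-q_i|^2$ and $J_{if}=(p_i-q_i)^\top$, the formation velocity of [1] is
$$v_{if}=J_{if}^\dagger\big(-\Phi(\rho_{if})+J_{if}\dot q_i\big),\qquad \Phi(\rho)=\lambda_f(\beta_1\rho^{r_1}+\beta_2\rho^{r_2})^{r_0}.$$
The parameters are positive and $r_0r_2<1<r_0r_1$. Under this velocity,
$$\dot\rho_{if}=-\Phi(\rho_{if}).\tag{1}$$
By [3], the error vanishes no later than
$$T_{\max}=\frac1{\lambda_f\beta_1^{r_0}(r_0r_1-1)}+\frac1{\lambda_f\beta_2^{r_0}(1-r_0r_2)}.$$

A *schedule* is a family of nonincreasing, locally absolutely continuous functions $s_i\ge0$ with $s_i(0)=|p_i(0)-q_i(0)|$. The *fixed-time schedule* is the one for which $s_i^2/2$ solves (1).

**Definition 1.** A motion is *exact* if $|p_i(t)-q_i(t)|=s_i(t)$ for all $i$ and $t$. It is *safe* if each robot always stays at distance at least $1$ from all other robots and all obstacles.

For the fixed-time schedule, and while $s_i>0$, exactness means that
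$$v_i=v_{if}+(I-J_{if}^\dagger J_{if})u_i\tag{2}$$
for some input $u_i$. Speeds will be compared with the *nominal speed*
$$\nu(t)=\max\Big\{\max_i\big(|\dot q_i|+|\dot s_i|\big),\ \max_j|\dot o_j|\Big\}.$$

**Assumption 1.** At all times the slots are $\kappa$-separated, the obstacles are $6$-separated, and every obstacle is at distance at least $3$ from every slot. At time $0$, the robots and obstacles together are $3$-separated.

**Remark 1.** The merged velocity of [1] need not complete the formation under this assumption. Put a fixed obstacle at the origin, a fixed slot at $(-4,0,0)$, and a robot at $(3,0,0)$. The projection annihilates $v_{if}$ on this axis, and the avoidance term brings the robot to rest at $(1,0,0)$. Thus [1, Theorem 1] needs further hypotheses. It is not used below.

## III. Null-Space Control with Exact Formation Errors

We first freeze the slots, radii and obstacles, and write $S_i=S(q_i,s_i)$. Partition space into half-open cubes of side $L\ge400$, called *cells*. Two cells are *neighbors* if their closures meet.

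### A. Collision Avoidance on a Sphere

**Lemma 3.** *Let $S$ be a sphere.*

*(a) Take finitely many open balls of radius $a$ with disjoint closures, and a path in $S$ whose endpoints lie outside them. Some path in $S$ with the same endpoints avoids the balls, stays within $2a$ of the original path, and is at most $\pi/2$ times as long.*

*(b) Let $S$ have radius at least $L$ and let $x\in S$. Take disjoint open balls of radii at most $3$, and a set $F$ with fewer than $\lfloor L/30\rfloor$ points in $B(x,2L)$. Some point of $S\cap B(x,L)$ lies outside the balls and at distance at least $10$ from $F$.*

*Proof.* (a) Follow the path until it first enters a ball. Replace the portion up to its last exit from that ball by the shorter arc of the circle in which $S$ meets the ball's boundary, and continue. Each such arc misses the other balls and is at most $\pi/2$ times as long as its chord.

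(b) Follow a great semicircle from $x$. For $0\le j<\lfloor L/30\rfloor$, consider the arc on which the distance from $x$ lies in $[30j,30j+7]$. It is connected and has diameter greater than $6$, so it contains a point outside the balls. These points are $23$-separated, so each point of $F$ excludes at most one of them. ∎

### B. Cooperative Redistribution

The next lemma shows that spheres with separated centers always offer enough room.

**Lemma 4.** *There is an absolute integer $M$, independent of $L$, with the following property. Given at most $n$ spheres $S_i$ with positive radii and $L$-separated centers, and points $p_i\in S_i$, one can choose $z_i\in S_i$ with $|z_i-p_i|\le2L\sqrt n$ so that each cell contains $z_i$ for at most $M$ indices.*

*Proof.* Let $C_i=\{x\in S_i:|x-p_i|\le2L\sqrt n\}$. For an index set $I$, let $N(I)$ be the set of cells meeting $\bigcup_{i\in I}C_i$. By Hall's theorem, applied with $M$ copies of each cell, it suffices to prove $|I|\le M|N(I)|$.

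The part of a sphere within distance $a$ of one of its points has area at most $\pi a^2$, with equality if it is not the whole sphere. So if $C_i\ne S_i$ for some $i\in I$, then $C_i$ has area $4\pi L^2n$. Each cell contains at most $3\pi L^2$ of this area, whence $|N(I)|\ge n$.

Otherwise, let $E$ be the union of the cells of $N(I)$ and their neighbors. It contains $S(y,s_i)$ whenever $i\in I$ and $y\in B(q_i,L/2)$. Choose a smooth, compactly supported $f\ge\mathbf 1_E$ with $\|f\|_{L^2}^2\le2\operatorname{vol}E$. Then $\mathcal Mf\ge1$ on the disjoint balls $B(q_i,L/2)$. Lemma 1 gives
$$|I|L^3\lesssim\operatorname{vol}E\le27|N(I)|L^3.\qquad∎$$

We now fix the absolute constants $L\ge400$ and $\kappa$ so that
$$\lfloor L/30\rfloor>343\max\{2M+1,\ 54b+4\},\qquad\kappa=10L.\tag{3}$$
Here $343$ bounds the number of cells meeting a ball of radius $3L$.

**Lemma 5.** *Let $S_1,\dots,S_k$ have $1$-separated centers and radii at least $400$. Let $x_i,y_i\in S_i$ satisfy $|x_i-y_i|\le D$, where $D\ge\sqrt k$, and let each of the families $(x_i)$ and $(y_i)$ be $1$-separated. There are paths $\gamma_i\subset S_i$ from $x_i$ to $y_i$, of length at most $14D$, such that each point of $\mathbb Z^3$ is within distance $1$ of only $O(k^{3/5}+\log D)$ paths.*

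The proof is in the Appendix. We next turn these paths into a simultaneous motion.

**Lemma 6.** *Let $Z$ be a finite $2.8$-separated set containing $2k$ distinct points $x_i,y_i\in S_i$, where $k\le n$ and $|x_i-y_i|\le3L\sqrt n$. Let the spheres have $1$-separated centers and radii at least $L$. Then $k$ robots can move from $x_i$ to $y_i$ on $S_i$, at speed at most $1$, in time $O(k^{3/5}+\sqrt n)$. They can do so while staying at least $1.2$ from one another and from the remaining points of $Z$.*

*Proof.* Form a directed graph by joining neighboring cells in both directions and attaching a source node and a sink node to each cell. The cells met by the path $\gamma_i$ of Lemma 5 contain a simple route from the cell of $x_i$ to that of $y_i$. Extend it by the corresponding source and sink edges.

These routes have length $O(\sqrt n)$, and each edge lies on $O(k^{3/5}+\log 2n)$ of them. Lemma 2 schedules them in $O(k^{3/5}+\sqrt n)$ steps. After each step, a cell holds at most $27b$ packets. In each step it sees at most one departure from its source and one arrival at its sink.

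For $t=1,2,\dots$, give a *waypoint* to each robot whose packet is in a cell after step $t$. Choose the waypoints one at a time, on the robot's sphere, within $L$ of that cell, and at least $1.2$ from $Z$. Require also a distance of at least $10$ from

- all other waypoints chosen for steps $t-1$ and $t$, and
- all departure points $x_j$ and arrival points $y_j$ used in steps $t$ and $t+1$.

Any ball of radius $2L$ contains at most $343(54b+4)$ such points. Hence Lemma 3(b) and (3) permit the choice.

To realize step $t$, each robot whose packet is in a cell before or after that step moves from its old place to its new one. These places are waypoints, or $x_i$ on departure, or $y_i$ on arrival. They are less than $6L$ apart. Join them by a shortest arc on $S_i$ and apply Lemma 3(a) twice. First avoid the balls of radius $4$ about the other robots' waypoints for steps $t-1$ and $t$. Then avoid the balls of radius $1.2$ about $Z\setminus\{x_i,y_i\}$.

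The resulting path has length at most $(\pi/2)^3\,6L<24L$, and stays at least $4-2.4=1.6$ from the other waypoints. It therefore clears every other robot, whether that robot stands at its old or its new place.

Moves that start more than $50L$ apart can be executed together. Each move starts within $50L$ of only $O(1)$ others, so greedy coloring splits the moves into $O(1)$ simultaneous batches. Each step thus takes time $O(1)$. ∎

**Lemma 7.** *Let the frozen slots and obstacles satisfy the separation conditions of Assumption 1, with $\kappa$ as in (3). Let $p_i\in S_i$, and let the robots and obstacles together be $2.8$-separated. Moving on their spheres at speed at most $1$, the robots can make this family $3$-separated in time $O(n^{3/5})$, while keeping it $1.2$-separated throughout.*

*Proof.* Call robot $i$ *near* if $s_i<L$ and *far* otherwise. For each near robot choose a destination on $S_i$ at distance at least $3$ from the obstacles. One exists: otherwise the connected set $S_i$ would lie in one of the disjoint balls $B(o_j,3)$, and so would its center.

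Apply Lemma 4 to the far robots. For each in turn, choose two *candidates* in $S_i\cap B(z_i,L)$. Require each to be at least $3$ from the obstacles, and at least $10$ from all earlier candidates and from the positions and destinations of the near robots. The ball $B(z_i,2L)$ contains at most $686M$ candidates. It contains at most two points belonging to near robots, because $\kappa>6L$. Thus Lemma 3(b) applies.

Now move the far robots in rounds. Let $U$ be the set not yet moved, and call a candidate *blocked* if it is less than $3$ from a robot of $U$. Each robot blocks at most one candidate. Since $U$ owns $2|U|$ candidates, at least half of its robots own an unblocked one. Send each of these robots to one such candidate, using Lemma 6. The set $Z$ consists of the obstacles, all current robot positions and the selected candidates, and it is $2.8$-separated.

The rounds take total time
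$$\lesssim\sum_{0\le j\le\log_2n}\big((2^{-j}n)^{3/5}+\sqrt n\big)\lesssim n^{3/5}.$$
Finally, move all near robots to their destinations, avoiding the obstacles and far robots by Lemma 3(a) with $a=1.2$. This takes time $O(1)$, and different near robots remain at least $8L$ apart. ∎

### C. Merged Velocity

**Theorem 1.** *There are absolute constants $\kappa$ and $C$ such that the following holds in $\mathbb R^3$. Under Assumption 1, for every $n$ and every schedule, a centralized controller using only past and present positions, radii and their rates produces a safe exact motion with*
$$|v_i(t)|\le Cn^{3/5}\nu(t)\qquad\text{for all }i\text{ and almost all }t.$$
*For the fixed-time schedule, the velocities have the form (2) until arrival, and $p_i(t)=q_i(t)$ for all $i$ and all $t\ge T_{\max}$.*

*Proof.* Let $\tau(t)=\int_0^t\nu$. Let $t_j$ be the first time at which $\tau=j/10$, or $\infty$ if there is none. These times have no finite accumulation point.

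Suppose the robots and obstacles are $2.8$-separated at $t_j$, as they are at $t_0=0$. Freeze the data at $t_j$, and rescale the motion of Lemma 7 to the parameter interval $[0,1]$. Write it as
$$\xi_i(\sigma)=q_i(t_j)+s_i(t_j)e_i(\sigma),\qquad|e_i|=1,\qquad s_i(t_j)|e_i'|\lesssim n^{3/5},$$
taking $e_i$ constant if $s_i(t_j)=0$. Until $t_{j+1}$, set
$$p_i(t)=q_i(t)+s_i(t)e_i(\sigma(t)),\qquad\sigma(t)=10\tau(t)-j.$$

This motion is exact. Each robot is within $0.1$ of $\xi_i(\sigma(t))$, and each obstacle is within $0.1$ of its frozen position. The motion is therefore safe, and the separation at $t_{j+1}$ is again at least $2.8$. Its velocity is
$$v_i=\dot q_i+\dot s_ie_i+10\nu s_ie_i'.$$
The speed bound follows from $s_i(t)\le s_i(t_j)$. The last assertion follows from (1). ∎

**Remark 2.** Neither $\kappa$ nor $C$ depends on the gains, the initial errors, or the number and speed of the obstacles. The proof gives large constants, which we have not evaluated.

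## IV. Worst-Case Examples

Both examples use the fixed-time schedule, with any admissible parameters, and have no obstacles. They apply even to planners that know the future. In this section $\Lambda\ge6$ is an arbitrary integer, and implied constants may depend on it.

### A. The Exponent Is Sharp

**Theorem 2.** *There is $c=c(\Lambda)>0$ with the following property. For every sufficiently large $n$, there are an instance in $\mathbb R^3$, with $\Lambda$-separated initial positions and moving slots that remain $\Lambda$-separated, and a time $t_1$, such that every safe exact motion satisfies*
$$\int_0^{t_1}\max_i|v_i|\,dt\ \ge\ c\,n^{3/5}\int_0^{t_1}\nu\,dt\ >\ 0.$$

*Proof.* We overcrowd $N$ spherical caps that share one rim. Write points as $(u,z)\in\mathbb R^2\times\mathbb R$. Let $\ell=AN^2$, where $A$ is fixed below and $N$ is large.

The region over $|u|\le\ell$ within vertical distance $5$ of a $1$-Lipschitz graph holds at most $C_0\ell^2$ points that are $1$-separated, with $C_0$ absolute. Let $U=\{u\in\Lambda\mathbb Z^2:|u|\le\ell/2\}$. Fix an integer $m$ such that $m|U|\ge2C_0\ell^2$ for all large $\ell$, and put $G=4m\Lambda$.

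For $j=1,\dots,N$, $H\in[jG,jG+1]$ and $\eta\in\mathbb R^2$ with $|\eta|\le1$, consider the sphere
$$z=H\Big(1-\frac{|u|^2+z^2}{\ell^2}\Big)+\frac{\eta\cdot u}{\ell},\qquad\text{with center }\ \frac{\ell}{2H}(\eta,-\ell).$$
Over $|u|\le2\ell$, its upper sheet has height $O(N)$ and slope $O(1/N)$. Over $|u|\le\ell$, that sheet is therefore within vertical distance $3$ of the paraboloid
$$P_j:\quad z=jG(1-|u|^2/\ell^2).$$

Restrict $H$ to a grid of step $8G^3N^2/\ell^2$, and $\eta$ to a square grid of step $4G^2N/\ell$. Since $H\le2GN$, all the resulting centers are $G$-separated. Each $j$ supplies at least an absolute constant times $A^2\ell^2/G^7$ spheres. Fix $A$ so that this exceeds $m|U|$.

Give each triple $(j,u,h)\in\{1,\dots,N\}\times U\times\{1,\dots,m\}$ a robot and its own sphere $\Sigma$ from supply $j$. Start the robot at height $2h\Lambda$ above the point of the upper sheet over $u$. Start its slot at height $2h\Lambda$ above the center of $\Sigma$.

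Robots with different $u$ start at least $\Lambda$ apart. Those with the same $u$ start at least $2\Lambda-6$ apart if their indices $j$ agree, and at least $\frac34G-2(m-1)\Lambda-6$ apart otherwise. Both numbers are at least $\Lambda$.

Choose $t_1>0$ with $\int_0^{t_1}\max_i|\dot s_i|\le1$. During $[0,t_1]$, lower each slot at constant speed to the center of its sphere. The slots stay $\Lambda$-separated, and $0<\int_0^{t_1}\nu\le G$. In any exact motion, each robot stays within $G$ of its sphere $\Sigma$ and ends within $1$ of it.

A robot of group $j$ that remains in the cylinder $|u|\le\ell$ stays near the upper sheet by continuity. It thus ends within vertical distance $5$ of $P_j$. By the choice of $m$, at least half of the $n'=Nm|U|\asymp N^5$ robots must leave the cylinder. Before first leaving, each of them travels a distance of at least $1$ inside the ring
$$\{\ell-1\le|u|\le\ell,\ |z|\le2G+4\}.$$
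This ring holds $O(\ell)$ robots at a time, so
$$\int_0^{t_1}\max_i|v_i|\,dt\gtrsim n'/\ell\asymp N^3\asymp(n')^{3/5}.$$
For general $n$, take the largest $N$ with $n'\le n$ and park the extra robots on distant fixed slots. ∎

### B. Failure in the Plane

**Theorem 3.** *In $\mathbb R^2$ there is an instance with fixed $\Lambda$-separated slots and $\Lambda$-separated initial positions that admits no safe exact motion.*

*Proof.* Let $H=6\Lambda^2$, let $W$ be a large integer, and put $X_j=(W+1+H-j)\Lambda$. For $j=0,\dots,H$, place robots on their own slots at $(\pm X_j,j)$. Exactness keeps them there.

Add a moving robot for each pair $(\xi,h)$ with $\xi\in\Lambda\mathbb Z$, $|\xi|\le W\Lambda$ and $h\in\{2\Lambda,4\Lambda,\dots,H\}$. Number these $3\Lambda(2W+1)$ robots by $i$.

Take $R$ large, and choose $t_1>0$ so that the schedule starting at $R$ drops by less than $1$ on $[0,t_1]$. The drop depends continuously on the initial value. It tends to infinity with that value, since $\Phi(s^2/2)/s\to\infty$. Hence some $R_h>R$ has drop exactly $h$.

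Give robot $i$ the slot $(i\Lambda,h-R_h)$. Start it at abscissa $\xi$ on the upper half of the circle of radius $R_h$ about this slot. The top of its circle has height $Y_i(t)=h-R_h+s_i(t)$, which decreases from $h$ to $0$. For large $R$, the upper arc over $|x|\le X_0$ stays within $0.1$ of this height and is disjoint from the lower arc. The separation requirements then hold as well.

While $|Y_i-j|\le\frac12$, the robot cannot reach $|x|=X_j$, since it would come within $0.6$ of a parked robot. Because $X_{j-1}>X_j$, downward induction on $j$ shows that it remains in $|x|<X_j$ during this period.

At time $t_1$, all moving robots therefore lie in $(-X_0,X_0)\times[-0.1,0]$. Safety forces their abscissas to differ by more than $\frac12$, so
$$3\Lambda(2W+1)\le4\Lambda(W+1+H)+1.$$
This is false for large $W$. ∎

## V. Conclusions

Under separation conditions independent of the team size, collision avoidance in three dimensions fits entirely inside the null space of the fixed-time formation task. The worst-case speed factor is of order $n^{3/5}$, while in the plane the two tasks can be incompatible at any speed. The controller given here is centralized, and the speed lower bound uses moving slots. Distributed implementation and the sharp exponent for stationary formations remain open.

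## Appendix: Proof of Lemma 5

Write $z\sim\gamma$ if $\operatorname{dist}(z,\gamma)\le1$. For a finitely supported probability measure $w$, the *cost* of a set $\gamma$ is $w[\gamma]=\sum_{z\sim\gamma}w(z)$. Cost is monotone and subadditive. Call a path in $S_i$ *admissible* if it joins $x_i$ to $y_i$ and has length at most $14D$. We will show that for every $w$ there are admissible paths with
$$\sum_iw[\gamma_i']\lesssim k^{3/5}.\tag{4}$$

### A. Reduction to (4)

We use exponential weights, as in multicommodity flow [14]. Let $\mathcal Z$ consist of the $O(D^5)$ lattice points within $14D+1$ of some $x_i$. Choose admissible paths $\gamma_i$ minimizing the integer
$$W=\sum_{z\in\mathcal Z}2^{c(z)},\qquad c(z)=|\{i:z\sim\gamma_i\}|,$$
and put $w(z)=2^{c(z)}/W$ on $\mathcal Z$.

Removing $\gamma_i$ lowers $W$ by $Ww[\gamma_i]/2$. Inserting $\gamma_i'$ then raises it by at most $Ww[\gamma_i']$. Minimality gives $w[\gamma_i]\le2w[\gamma_i']$, so (4) implies
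$$k^{3/5}\gtrsim\sum_zw(z)c(z)=\log_2W+\sum_zw(z)\log_2w(z)\ge\max_zc(z)-\log_2|\mathcal Z|.$$
This is the assertion of the lemma. From now on, $w$ is arbitrary.

### B. Two Counting Facts

As is customary in incidence geometry, we count the spheres passing near two or three given points. For $R\ge1$,
$$\begin{aligned}|\{i:s_i\le R,\ z_1,z_2\sim S_i\}|&\lesssim\frac{R^3}{|z_2-z_1|},\\ |\{i:s_i\le R,\ z_1,z_2,z_3\sim S_i\}|&\lesssim\frac{R^3}{|(z_2-z_1)\times(z_3-z_1)|}.\end{aligned}\tag{5}$$
Indeed, the corresponding disjoint balls $B(q_i,\frac12)$ lie in $B(z_1,3R)$. On each, the affine function $q\mapsto|q-z_1|^2-|q-z_j|^2$ has absolute value at most $4s_i+|z_j-z_1|\le8R$. Its gradient is $2(z_j-z_1)$, so comparing volumes proves (5).

Put $\lambda_i=\min\{k^{2/5},s_i/10\}$. The *ray* $\Gamma_i(\theta)$ is the geodesic of length $\lambda_i$ on $S_i$ leaving $x_i$ in direction $\theta\in\mathbb R/2\pi\mathbb Z$. For every $z$,
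$$\operatorname{meas}\{\theta:z\sim\Gamma_i(\theta)\}\lesssim\frac1{1+|z-x_i|}.\tag{6}$$
To see this, project onto the tangent plane at $x_i$. Rays become straight segments. A point $z\sim\Gamma_i(\theta)$ with $|z-x_i|\ge10$ projects to distance at least $|z-x_i|/2$ from $x_i$, and (6) follows.

### C. Cheap Rays

Let $\delta_i=\min_\theta w[\Gamma_i(\theta)]$. We claim that
$$\sum_i\delta_i\lesssim k^{3/5}.\tag{7}$$
Split each ray into an initial *inner part* of length
$$a_i=\min\{\lambda_i,\ 100\,s_i^{3/5}k^{1/25}\}\ge1$$
and a possibly empty *outer part*. Let $A_i$ be the set of directions whose inner part costs at least $\delta_i/2$. We sum separately over two classes of indices.

**Case A: $A_i$ fills at least $1/100$ of the circle.**

Call $\theta$ *good* if $A_i$ fills at least $1/200$ of every interval $[\theta,\theta+\phi]$, $\phi>0$. Apply Riesz's one-sided maximal inequality, whose weak $L^1$ constant is $1$, to the complement of $A_i$. It shows that the other directions fill at most $(99/100)/(199/200)=198/199$ of the circle.

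Set $\phi=\phi_i(z')=(a_i+|z'-x_i|)/s_i$. For good $\theta$,
$$\sum_{z'\sim\Gamma_i(\theta+\pi)}\frac{w(z')}{\phi}\int_0^{\phi}w[\Gamma_i^{\rm in}(\theta+\psi)]\,d\psi\ \ge\ \frac{\delta_i^2}{400},$$
where $\Gamma_i^{\rm in}$ denotes the inner part. Integration over $\theta$ gives
$$\delta_i^2\lesssim\sum_{z,z'}w(z)w(z')K_i(z,z'),$$
where $\phi K_i(z,z')$ is the measure of
$$\{(\theta,\psi):0\le\psi\le\phi,\ z\sim\Gamma_i^{\rm in}(\theta+\psi),\ z'\sim\Gamma_i(\theta+\pi)\}.$$

Fix $z,z'$ and put $\Delta=1+|z-z'|$. For an index with $K_i\ne0$, write
$$\ell=1+|z-x_i|,\quad\ell'=1+|z'-x_i|,\quad\mu=\min\{\ell,\ell'\},\quad h=1+\operatorname{dist}(x_i,[z,z']).$$
By (6), $K_i\lesssim\min\{1/\ell,\ 1/\ell',\ 1/(\ell\ell'\phi)\}$.

Choose points $\zeta,\zeta'$ within $1$ of $z,z'$ on a contributing pair of rays. Their arclengths from $x_i$ satisfy $t\le a_i\le s_i\phi$ and $t'\le2\ell'\le2s_i\phi$. The angle $\zeta x_i\zeta'$ therefore differs from $\pi$ by at most
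$$\phi+\frac{t+t'}{2s_i}\le\frac52\phi<1,$$
since $\phi\le(2\lambda_i+1)/s_i<0.21$. It follows that $\Delta\asymp\max\{\ell,\ell'\}$ and $h\lesssim1+\mu\phi$. These two bounds are immediate if $\zeta$ or $\zeta'$ equals $x_i$. Consequently,
$$K_i\lesssim\frac1{\Delta h}.$$

We also have $\mu\lesssim\Delta$, $\mu\lesssim a_i\le k^{2/5}$ and $s_i\gtrsim a_i^{5/3}k^{-1/15}$. Hence
$$h\lesssim1+k^{1/15}\mu(a_i+\Delta)a_i^{-5/3}\lesssim1+k^{1/15}\Delta\mu^{-2/3}.$$

Group the indices by the dyadic sizes of $\mu$ and $h$. In each group, the separated points $x_i$ lie in two cylinders of length $O(\mu)$ and radius $O(h)$, so there are $O(\mu h^2)$ of them. Summing first over $h$ and then over $\mu\lesssim\min\{\Delta,k^{2/5}\}$ yields
$$\sum_iK_i(z,z')\lesssim\sum_\mu\sum_h\frac{\mu h}\Delta\lesssim\sum_\mu\Big(\frac\mu\Delta+k^{1/15}\mu^{1/3}\Big)\lesssim k^{1/5}.$$
Thus $\sum\delta_i^2\lesssim k^{1/5}$, and the Cauchy–Schwarz inequality gives $\sum\delta_i\lesssim k^{3/5}$.

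**Case B: $A_i$ fills less than $1/100$ of the circle.**

The outer parts are now nonempty, so $a_i=100s_i^{3/5}k^{1/25}$. Take three sectors of width $10^\circ$ whose axes are $120^\circ$ apart. Within each, the directions whose outer part costs at least $\delta_i/2$ fill at least $\frac1{36}-\frac1{100}$ of the full circle.

Let $E_{ij}$ be the set of points within $1$ of an outer part in sector $j$. Integrate over each sector, use (6), and multiply the three inequalities. This gives
$$\sum_i\delta_i^3\lesssim\sum_{z_1,z_2,z_3}w(z_1)w(z_2)w(z_3)\sum_{i:\ z_j\in E_{ij}\ \forall j}\ \prod_{j=1}^3\frac1{|z_j-x_i|}.\tag{8}$$

Fix a triangle $z_1z_2z_3$, with shortest side $P$ and longest side $Q$. For a contributing index, let $\ell_1\le\ell_2\le\ell_3$ be the distances from $x_i$ to the vertices. Each is at least $a_i/2$. After projection onto the tangent plane, these distances change by a factor of at most $2$, and the three directions from $x_i$ make angles between $108^\circ$ and $132^\circ$. Hence $\ell_2\asymp P$, $\ell_3\asymp Q$, and the triangle has area $\gtrsim PQ$. Moreover, $\ell_1\ge a_i/2$ gives $s_i^3\lesssim\ell_1^5k^{-1/5}$.

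By (5), only $O(\ell^5k^{-1/5}/(PQ))$ contributing indices have $\ell_1\in[\ell,2\ell)$. The inner sum in (8) is therefore
$$\lesssim k^{-1/5}\sum_{\text{dyadic }\ell\lesssim P}\frac{\ell^4}{P^2Q^2}\lesssim k^{-1/5}.$$
Hölder's inequality gives $\sum\delta_i\lesssim k^{2/3}k^{-1/15}=k^{3/5}$. This proves (7).

### D. Cheap Circles

On each $S_i$ take any *band*: the circles whose spherical distance from a given pole ranges over an interval of length $\lambda_i/2$. Let $\varepsilon_i$ be the least cost of a circle in the band. We claim that
$$\sum_i\varepsilon_i\lesssim k^{3/5}.\tag{9}$$
A given point is within $1$ of these circles only for a set of parameters of measure at most $\pi$. Averaging gives $\varepsilon_i\lesssim1/\lambda_i$, which settles the indices with $\lambda_i=k^{2/5}$.

If instead $\lambda_i=s_i/10$, the first and last thirds of the band are at Euclidean distance at least $s_i/100$. Average over each third and multiply. Since $s_i\ge400$, we obtain
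$$\varepsilon_i^2\lesssim s_i^{-2}\sum_{\substack{z,z'\sim S_i\\ s_i/200\le|z-z'|\le3s_i}}w(z)w(z').$$
By (5), a given pair $z,z'$ occurs for $O(|z-z'|^2)$ indices. Thus $\sum\varepsilon_i^2\lesssim1$ over these indices, and their contribution to (9) is $O(\sqrt k)$.

### E. Assembling the Paths

On $S_i$, select the following five curves:

- a cheapest ray from $x_i$, and a cheapest ray from $y_i$;
- about each of $x_i$ and $y_i$, a cheapest circle of spherical radius in $[\lambda_i/2,\lambda_i]$;
- a cheapest circle parallel to a great circle through $x_i$ and $y_i$, on a fixed side of it and at spherical distance at most $\lambda_i/2$.

By (7), applied to both $(x_i)$ and $(y_i)$, and by (9), their total cost over all $i$ is $O(k^{3/5})$.

Each ray meets the small circle about its starting point. The fifth curve has points in and outside each of the two small caps, so it meets both small circles. Two such meeting points are at most $D+2\lambda_i$ apart. Using shorter arcs, the five curves therefore contain a path from $x_i$ to $y_i$ of length at most
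$$2\lambda_i+2\pi\lambda_i+\frac\pi2(D+2\lambda_i)\le14D,$$
because $\lambda_i\le\sqrt k\le D$. This proves (4), and with it the lemma. ∎
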